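# Robust Inference of Trees under the Joint Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge of a Chow–Liu tree is *strong* if it is selected under every prior of Walley's imprecise Dirichlet model. Zaffalon and Hutter characterized strong edges by pairwise comparisons, assuming that these comparisons do not constrain one another. They obtained a test that takes time $O(m^4)$ for $m$ variables. We drop their assumption. For binary variables and $n$ observations, we give a polynomial-time algorithm that returns only strong edges. It finds every edge that stays strong while the prior strength grows by a factor $2+\varepsilon$, apart from edges whose mutual information is $O(1/n)$ or whose lead is $O(1/n^2)$. The factor is optimal, since achieving $2-\varepsilon$ is NP-hard. The pairwise test, in contrast, can lose a factor $\Omega(\log n)$. Finally, for arbitrary alphabets, we reduce the time of the pairwise test from $O(m^4)$ to $O(m^2)$.

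**Keywords.** Robust inference, spanning trees, strong edges, mutual information, imprecise Dirichlet model, approximation, NP-hardness.

## 1 Introduction

Suppose that $m$ categorical variables have been observed $n$ times, and that their dependencies are to be summarized by a tree. Chow and Liu [CL68] weight each pair of variables by its mutual information and take a maximum spanning tree. In a Bayesian analysis the weights depend on the prior. The *imprecise Dirichlet model* (IDM) [Wal96] admits all Dirichlet priors of a given strength $s$, and so yields a set of trees. The problem is to find the edges shared by all of them, called *strong edges* (Section 2).

Zaffalon and Hutter [ZH05] introduced this problem. Their main theorem states that an edge is strong exactly when every cycle through it contains an edge that is lighter under all priors. This gives an $O(m^4)$ algorithm, which we call the *dominance test*. The theorem assumes that every ordering of the edges compatible with the pairwise comparisons actually occurs. A single IDM on all the variables need not have this property. As noted in [ZH05, Section 7], the test may then miss strong edges. The size of this loss, and whether it can be avoided, are not determined there.

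We answer both questions for binary variables, measuring the loss by the prior strength. The key fact is that on a long cycle, one prior of strength $(2+\varepsilon)s$ achieves for all edges together what priors of strength $s$ achieve for each edge separately (Section 3). This takes the place of the assumption in [ZH05]. It leads to our main result (Theorems 4 and 5 in Section 4): *strong edges can be detected in polynomial time up to a factor $2+\varepsilon$ in the prior strength, and not up to a factor $2-\varepsilon$ unless P = NP*. In particular, exact detection is coNP-hard. The dominance test achieves no constant factor, even on three variables (Section 5).

Section 6 treats arbitrary alphabets. We compute the output of the algorithm of [ZH05] in time $O(m^2)$, the time of Chow and Liu's algorithm itself. For an unrestricted dominance order, the complexity of the test is $\Theta(m^3)$.

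The closest work in optimization concerns weights that vary independently. Edges that are possibly or necessarily optimal can then be recognized in polynomial time [YKP01, AVH02], and the same holds in matroids [KZ07]. Salazar-Neumann [Sal07] studies robust trees and strong edges for compact convex sets of costs. A global IDM has been used to estimate the parameters of credal networks, where it is approximated by its extreme priors [CGM07, CCS09]. Measuring robustness by the largest tolerated perturbation is familiar from sensitivity analysis [DCA14]. We know of no earlier approximation guarantee or hardness result for strong edges under the joint IDM. Algorithmic tools taken from the literature are credited where they are used.

## 2 Background

### 2.1 Strong edges and dominance

Let $G=(V,E)$ be the complete graph on $m$ nodes, and let $W$ be a non-empty set of weight functions on $E$. An edge is *strong* if it belongs to every maximum spanning tree for every $w\in W$. A *detour* of $e=ab$ is a simple path from $a$ to $b$ other than $e$ itself. By the usual exchange argument, $e$ is strong if and only if, for each $w\in W$, each detour of $e$ has an edge $f$ with $w(f)<w(e)$.

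Edge $e$ *dominates* $f$ if $w(e)>w(f)$ for all $w\in W$. The dominance test accepts $e$ if each detour of $e$ has an edge dominated by $e$. Accepted edges are strong. Theorem 2 of [ZH05] gives the converse, provided that every total order extending dominance is induced by some $w\in W$.

### 2.2 The joint imprecise Dirichlet model

A Dirichlet prior of strength $s$ amounts to a *virtual sample* of size $s$, that is, a non-negative measure $\mu$ of total mass $s$ on the joint states of all the variables. As in [ZH05], zero masses are allowed by continuity. For an edge $f$, let $c_f$ and $\mu_f$ be the contingency tables of its endpoints in the actual and in the virtual sample.

Let $\psi$ be the digamma function and put $\phi(x)=x\psi(x+1)$. For a non-negative table $c$ with total $N$, define

$$
\Phi(c)=\sum_{ij}\phi(c_{ij})-\sum_i\phi(c_{i+})-\sum_j\phi(c_{+j})+\phi(N). \tag{1}
$$

The posterior expected mutual information of $f$ is exactly $\Phi(c_f+\mu_f)/(n+s)$ [WW95; ZH05, Section 4]. All edges share the denominator, so we use the weights

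$$
w_\mu(f)=\Phi(c_f+\mu_f).
$$

Write $\underline w_s(f)$ and $\overline w_s(f)$ for their minimum and maximum over virtual samples of size $s$. The *margin* of $e$ is

$$
\gamma_s(e)=\min_\mu\ \min_P\ \max_{f\in P}\ [w_\mu(e)-w_\mu(f)], \tag{2}
$$

where $\mu$ has size $s$ and $P$ ranges over the detours of $e$. Thus $e$ is strong at strength $s$ if and only if $\gamma_s(e)>0$.

**Definition 1.** For $\kappa\ge1$, an edge $e$ is *$\kappa$-firm* at strength $s$ if $\underline w_s(e)\ge4$ and $\gamma_{s'}(e)\ge1/n$ for all $s'\in[s,\kappa s]$.

In words, $e$ stays strong up to strength $\kappa s$, with two provisos. Its expected mutual information must be at least $4/(n+s)$; discarding edges of small mutual information is already suggested in [ZH05, Section 6.1]. Its lead must also reach a numerical tolerance. In units of mutual information this tolerance is below $n^{-2}$, the order of the error in the bounds of [ZH05].

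## 3 Joint comparison of edges

In Sections 3–5 all variables are binary. Logarithms are natural.

### 3.1 Monotonicity of expected mutual information

Let $\Phi_0(c)$ be $N$ times the mutual information of the distribution $c/N$, and let $L(N)=2+\log(N+1)$. Appendix A proves the following estimates:

$$
\log\frac{y+1}{x+1}\le\phi'(y)-\phi'(x)\le\log\frac yx\qquad(0\le x\le y), \tag{3}
$$

$$
|\partial\Phi/\partial c_{ij}|\le L(N), \tag{4}
$$

$$
-2\le\Phi(c)-\Phi_0(c)\le\tfrac12 . \tag{5}
$$

The upper bound in (3) is read as $+\infty$ when $x=0$.

Write $c=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ and $X=X(c)=AD-BC$. Denote the partial derivatives of $\Phi$ by $g_A,g_B,g_C,g_D$.

**Proposition 2.** *Suppose that $\Phi(c)\ge3$ and $X\ge0$.*

*(i) We have $X>0$, $\ g_A,g_D>0$ and $g_B,g_C<0$.*

*(ii) If an off-diagonal cell lies in a row or column with total at least $N/2$, its partial derivative is at least $-12L(N)(g_A+g_D)$.*

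*Proof.* Both $\Phi$ and $X$ are invariant under exchanging $A$ with $D$, and under exchanging $B$ with $C$. By (5), $\Phi_0\ge5/2$. Hence $X>0$ and $A,D>0$. Since $\Phi_0\le N\log2$, we also have $N\ge3.6$.

Let $Y=\min(A,D)+\max(B,C)$. We first show that $Y\le4X/5$. For this we may assume $A\le D$ and $B\le C$, so that $Y=A+C$. Relative entropy is at most the $\chi^2$ divergence, so

$$
\frac52\le\Phi_0\le\frac{NX^2}{(A+B)(A+C)(D+B)(D+C)}
\le\frac XY\cdot\frac{ND}{(D+B)(D+C)}\le\frac{2X}Y .
$$

Here we used $X\le(A+B)D$ and $N\le2D+B+C$.

By (3) and the inequality $\log y\ge1-1/y$,

$$
\begin{aligned}
g_D&=[\phi'(N)-\phi'(C+D)]-[\phi'(B+D)-\phi'(D)]\\
&\ge\log\frac{(N+1)D}{(C+D+1)(B+D)}\ \ge\ \frac{X-B}{(N+1)D}\ \ge\ \frac{X}{5(N+1)D}.
\end{aligned}\tag{6}
$$

Next, $-g_B=[\phi'(A+B)-\phi'(B)]-[\phi'(N)-\phi'(B+D)]$. This is symmetric in $A$ and $D$, so in bounding it we may assume $A\le D$. By (3),

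$$
-g_B\ge\log\frac{(A+B+1)(B+D)}{(B+1)N}>0,
$$

because the numerator exceeds the denominator by $X-A-C\ge X-Y>0$. Together with the symmetries, this proves (i). For $B>0$, (3) also gives

$$
-g_B\le\log\frac{(A+B)(B+D+1)}{B(N+1)}\le\frac{X+A}{B(N+1)}\le\frac{9X}{5B(N+1)}. \tag{7}
$$

The final bound is symmetric in $A$ and $D$, so it holds in either order.

For (ii), by symmetry it suffices to treat the cell $B$ when $A+B\ge N/2$. If $B\ge D/4$, then (6) and (7) give $-g_B\le36g_D\le12L(N)g_D$. If $B<D/4$, the first inequality in (6) gives

$$
g_D\ge\log\Big(\frac45\cdot\frac{N+1}{N/2+1}\Big)>\frac14 .
$$

Then $-g_B\le4L(N)g_D$ by (4). ∎

We will use the following consequence. Let $\mathcal R$ be the closed set of tables with $\Phi\ge3$ and $X\ge0$. Suppose that a segment of tables starts in $\mathcal R$, and that the derivative of $\Phi$ along it is positive at each of its points in $\mathcal R$. Since $X>0$ on $\mathcal R$, the segment cannot leave $\mathcal R$. Hence $\Phi$ increases along the whole segment.

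### 3.2 Long detours

Fix $s>0$ and $0<\varepsilon\le1$, and put

$$
S=(2+\varepsilon)s,\qquad L=L(n+S),\qquad k_0=\lceil80L/\varepsilon\rceil .
$$

The next theorem shows that the extreme weights along a long cycle can be reached together.

**Theorem 3.** *Let $P$ be a detour of $e$ with $k\ge k_0$ edges, and suppose that $\overline w_s(f)\ge3$ for all $f\in P$. Then there is a virtual sample $\nu$ of size $S$ such that*

$$
w_\nu(f)\ge\overline w_s(f)\quad\text{for all }f\in P,\qquad
w_\nu(e)\le\max\{\underline w_s(e),3\}.
$$

*Proof.* Let $U=\begin{pmatrix}1&0\\0&1\end{pmatrix}$, $U'=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $T_\theta=\frac S2[(1-\theta)U+\theta U']$.

*The table of $e$.* We claim that $\Phi(c_e+T_\theta)\le\max\{\underline w_s(e),3\}$ for some $\theta\in[0,1]$. The claim does not depend on how the values of the endpoints are labelled. So let $\mu$ attain $\underline w_s(e)$, and assume $X(c_e+\mu_e)\ge0$.

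Move linearly from $c_e+\mu_e$ to $c_e+T_1$. The diagonal entries do not increase and the off-diagonal entries increase, so $X$ does not increase. Suppose that $X(c_e+T_1)\ge0$. By Proposition 2(i), $\Phi$ then decreases wherever it is at least 3, and $\theta=1$ works.

Otherwise $X(c_e+T_1)<0$, while $X(c_e+T_0)\ge X(c_e+\mu_e)\ge0$. Some $\theta$ then gives $X=0$, hence $\Phi_0=0$ and $\Phi\le1/2$. This proves the claim.

*The virtual sample.* Let $v_0,\dots,v_k$ be the nodes of $P$. For each $f\in P$, choose a virtual table $\tau_f$ of size $s$ that attains $\overline w_s(f)$. Relabel the values of $v_1,\dots,v_k$ in turn so that $X(c_f+\tau_f)\ge0$ for every $f\in P$. Take $\theta$ from the claim, for this labelling.

Draw a random state as follows, starting from a fair bit $\xi$.

- With probability $1-\theta$, give every node of $P$ the value $\xi$.
- With probability $\theta$, choose a *pivot* uniformly from $v_1,\dots,v_{k-1}$. Give the nodes before it the value $\xi$ and the nodes after it the value $1-\xi$. Give the pivot its majority value in the actual sample, with ties broken in a fixed way.

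Nodes outside $P$ get arbitrary values. Let $\nu$ be $S$ times the law of this state. Then $\nu_e=T_\theta$, which gives the bound on $w_\nu(e)$.

*The edges of $P$.* Fix $f\in P$. First move from $c_f+\tau_f\in\mathcal R$ to $c_f+sU$. The direction is non-zero, non-negative on the diagonal, and non-positive off it. By Proposition 2(i), we stay in $\mathcal R$ and $\Phi$ increases.

Now move from $c_f+sU$ to $c_f+\nu_f$. An endpoint of $f$ is the pivot with probability at most $2/(k-1)$. In that case the other endpoint is a fair bit, and in all other cases the two endpoints equal the same fair bit. So each diagonal entry of $\nu_f$ is at least $S/2-S/(k-1)$, and the off-diagonal entries sum to at most $S/(k-1)$.

An off-diagonal cell of positive virtual mass lies in the row or column of the majority value of an endpoint. That row or column carries at least half of the mass of each of $c_f$, $sU$ and $\nu_f$. It therefore carries at least half of the mass along the whole segment. By Proposition 2, at every point of the segment in $\mathcal R$ the derivative of $\Phi$ is at least

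$$
(g_A+g_D)\Big[\frac{\varepsilon s}2-\frac{(1+12L)S}{k-1}\Big].
$$

This is positive, since $S\le3s$ and $k-1>6(1+12L)/\varepsilon$. Thus $\Phi$ increases again, and $w_\nu(f)\ge\overline w_s(f)$. ∎

## 4 Detection of strong edges

In this section $s>0$ and $\varepsilon\in(0,1]$ are fixed rationals. The input is the list of the $n\ge2$ observations.

### 4.1 Detection up to a factor $2+\varepsilon$

**Theorem 4.** *For binary variables, there is a deterministic algorithm with running time $m^{O(1)}n^{O(1/\varepsilon)}$ that returns only edges that are strong at strength $s$, and returns every $(2+\varepsilon)$-firm edge.*

Theorem 3 handles the long detours. The others have $O(\varepsilon^{-1}\log n)$ edges, and we search for them directly after discretizing the prior.

**Discretization.** Put $\zeta=1/(10n)$ and $Q=\lceil4k_0sL/\zeta\rceil$. A *grid sample* consists of $Q$ virtual observations, each of mass $s/Q$.

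Given a virtual sample $\mu$ of size $s$ and at most $k_0$ edges, some grid sample reproduces their weights to within $\zeta$. Indeed, their tables lie in an affine space of dimension at most $3k_0$. By Carathéodory's theorem we may assume that $\mu$ is supported on at most $4k_0$ states. Round each mass up or down to a multiple of $s/Q$, preserving the total. By (4), each weight changes by at most $4k_0sL/Q\le\zeta$.

We evaluate $\Phi$ by a fixed routine with error at most $\zeta$, which takes polynomial time, and write $\hat w$ for the computed weights. Let $\mathrm{lo}(f)$ and $\mathrm{up}(f)$ be the minimum and maximum of $\hat w(f)$ over the $O(Q^3)$ grid tables of $f$. They are within $2\zeta$ of $\underline w_s(f)$ and $\overline w_s(f)$. The algorithm applies the procedure in Table 1 to every edge.

> Procedure **TestEdge**($e$)
>
> 1. Reject if $e$ has a detour with at least $k_0$ edges, all of which satisfy $\mathrm{up}(f)\ge\mathrm{lo}(e)-4\zeta$.
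> 2. Reject if there are a grid sample $\mu$ and a detour of $e$ with fewer than $k_0$ edges, all of which satisfy $\hat w_\mu(f)\ge\hat w_\mu(e)-4\zeta$.
> 3. Otherwise accept.
>
> *Table 1: Detection of strong edges under the joint IDM.*

*Proof of Theorem 4.* Suppose that $e$ is not strong. Then there are a virtual sample $\mu$ of size $s$ and a detour $P$ with $w_\mu(f)\ge w_\mu(e)$ for all $f\in P$. If $P$ has at least $k_0$ edges, Step 1 rejects. Otherwise, discretizing $\mu$ on $P\cup\{e\}$ shows that the condition of Step 2 holds. Hence only strong edges are accepted.

Now let $e$ be $(2+\varepsilon)$-firm. Rejection in Step 2 would give $\gamma_s(e)\le6\zeta<1/n$. Rejection in Step 1 would give a long detour on which $\overline w_s(f)\ge\underline w_s(e)-8\zeta\ge3$. Theorem 3 would then give $\gamma_S(e)\le8\zeta<1/n$. Both contradict firmness, so $e$ is accepted.

**Computational complexity.** Fomin et al. [FLP+18] decide deterministically, in time $2^{O(k)}m^{O(1)}$, whether a digraph has a simple path of length at least $k$ between two given nodes. Replacing each edge by two opposite arcs implements Step 1.

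For Step 2 we use colour-coding [AYZ95]. In time $2^{O(k_0)}m^{O(1)}$ one can construct a family of colourings of $V$ with $k_0$ colours, such that every set of at most $k_0$ nodes receives distinct colours in one of them. Fix such a colouring and a grid table $\tau$ for $e=ab$. The table fixes the threshold $\hat w(e)-4\zeta$.

Consider triples $(v,z,\Gamma)$ made of a node, a grid table for $(a,v)$ and a set of colours. Call a triple *reachable* if there are a path from $a$ to $v$ and a grid sample on its nodes such that:

- the path avoids $e$, and its nodes have distinct colours, forming the set $\Gamma$;
- the sample has table $z$ on $(a,v)$, and every edge of the path meets the threshold.

Paths with one edge are enumerated directly. From $(v,z,\Gamma)$ we pass to a node $v'$ of unused colour and a table $z'$ whenever some grid table on $(a,v,v')$ has margins $z$ and $z'$ and makes $vv'$ meet the threshold.

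Every reachable triple arises in this way, by taking margins. Conversely, every such step extends a grid sample. Group its $Q$ observations by their values on $(a,v)$, and fill in $v'$ within each group as the three-way table prescribes. The node $v'$ is new because its colour is unused.

Step 2 rejects exactly when some $(b,\tau,\Gamma)$ is reachable, for some colouring and some $\tau$. The total time is $2^{O(k_0)}(mQ)^{O(1)}=m^{O(1)}n^{O(1/\varepsilon)}$. ∎

The edges accepted by the algorithm of [ZH05] can be added to the output without affecting either guarantee.

### 4.2 Optimality of the factor two

**Theorem 5.** *Given binary data and an edge $e$, it is NP-hard to distinguish the case that $e$ is not strong at strength $s$ from the case that $e$ is $(2-\varepsilon)$-firm.*

Thus, unless P = NP, no polynomial-time algorithm meets the guarantees of Theorem 4 with a constant factor below 2. The graph in the proof adapts the classical reduction to paths avoiding forbidden pairs [GMO76]. The main task is to realize it by a sample.

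*Proof.* We reduce from 3-SAT. Choose a constant $p$, a power of $1/2$, so small that $R=\sqrt{(1-p)/p}$ satisfies $\varepsilon sR/2\ge4s+7$.

*The graph.* For a formula with $K$ clauses, take *junctions* $y_0,\dots,y_K$. Put $a=y_0$, $b=y_K$ and $e=ab$. Create a *switch* for each pair of complementary literal occurrences.

Each occurrence in clause $i$ gets a *route* from $y_{i-1}$ to $y_i$. The route visits the switches of that occurrence in any order, with a new node, called a *port*, inserted between any two consecutive nodes. Edges between a port and a junction are *heavy*. Edges between a port and a switch are *critical*, and carry the sign $\sigma=\pm1$ of their literal. Each switch thus has two positive edges on one route and two negative edges on another. Let $H$ consist of the routes and $e$.

*The sample.* Let $M$ be the least power of two that exceeds the number of nodes of $H$, the number of its edges, and a sufficiently large constant. Asymptotic notation refers to $M\to\infty$. Put $q=M^2$. The sample has $M$ blocks of $q^2$ rows, so $n=M^5$. Each edge of $H$ owns a different block. Let $p_v=p$ for ports and $p_v=1/2$ for the other nodes.

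Give the nodes distinct elements $\alpha_v$ of the field $\mathbb F_q$, and index the rows of a block by $(t,t')\in\mathbb F_q^2$. Node $v$ reads the symbol $t+\alpha_vt'$ and takes the value 1 if this lies in a chosen set of $p_vq$ symbols. Any two nodes are then exactly independent within the block.

There is one exception. In the block owned by $uv$, both endpoints read the symbol of $u$, and we prescribe the overlap of their two sets. The overlap is $(2+\sigma)pq/4$ for a critical edge and $pq$ for a heavy edge. Put $r=1/(2MR)$. In the whole sample, the correlation coefficient $r_f$ is then $\sigma r$ on critical edges, $2r$ on heavy edges, and $0$ outside $H$.

For $e$, the overlap lets us set the count of $(1,1)$ to $n/4+j$, for any multiple $j$ of $q$ in $[0,q^2/4]$. Every other integer $j$ in this range is reached by fewer than $q$ further swaps. A swap exchanges the values of $a$ between a row with $(a,b)=(0,1)$ and a row with $(a,b)=(1,0)$. The swaps preserve all single-variable counts and all critical tables. They change the other correlations at $a$ by $O(q/n)=o(r)$. We have $r_e=4j/n\in[0,2Rr]$.

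*The weights.* Let $z_v=(x_v-p_v)/\sqrt{p_v(1-p_v)}$. It takes the values $R$ and $-1/R$ at ports, and $\pm1$ elsewhere. Each cell frequency of $f=uv$ is the product of its marginal frequencies times $1+r_fz_uz_v$. All counts are $\Theta(n)$, and $nr^2\to\infty$. By (5) and Taylor expansion,

$$
\Phi(c_f)=\tfrac12nr_f^2+o(nr^2). \tag{8}
$$

By (3), at tables within bounded distance of $c_f$ the partial derivatives are $\log(1+r_fz_uz_v)+O(1/n)$. So for every signed measure $\mu$ of bounded total variation,

$$
\Phi(c_f+\mu_f)=\Phi(c_f)+r_f\sum_x\mu(x)z_uz_v+O(r^2). \tag{9}
$$

All critical tables agree up to relabelling the switch, so they have a common value $\Phi^*$. By (8), $\Phi(c_e)$ is far below $\Phi^*$ at $j=0$ and far above it at $j=q^2/4$. Choose the last $j$ before $\Phi(c_e)$ first exceeds $\Phi^*+sRr$.

By (9), one step in $j$ changes $\Phi(c_e)$ by $4r_e+O(r^2)=O(r)$. Hence $\Phi(c_e)=\Phi^*+O(r)$, and (8) gives $r_e=(1+o(1))r$. The step is therefore at most $5r$, and

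$$
\Phi^*+(sR-5)r\le\Phi(c_e)\le\Phi^*+sRr . \tag{10}
$$

The construction takes polynomial time. It suffices to evaluate $\Phi$ to within $r^2$ when choosing $j$, since errors of order $r^2$ in (10) do not affect what follows. By (8) and (9), under every virtual sample of size at most $2s$, heavy edges are heavier than $e$ and edges outside $H$ are lighter than $e$, in both cases by $\Omega(nr^2)$.

*Satisfiable formulas.* Choose a true literal in each clause. The corresponding routes share no switch, so they form a detour of $e$. Put mass $s$ on one state in which every port is 1, $x_a\ne x_b$, and each switch $u$ on the detour has $z_u$ equal to the sign of its chosen route.

By (9), the critical edges of the detour have weight $\Phi^*+sRr+o(r)$. By (9) and (10), $e$ has weight at most $\Phi^*+sRr-sr+o(r)$. Thus $e$ is not strong.

*Unsatisfiable formulas.* Let $\mu$ have size $s'\le(2-\varepsilon)s$. At each switch $u$, choose a sign $\sigma$ with $\mu(z_u=\sigma)\le s'/2$, and call its two edges of that sign *closed*.

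On a closed edge $uv$, the quantity $\sigma z_uz_v$ is at most $R$ when $z_u=\sigma$, and at most 1 otherwise. So its weight is at most

$$
\Phi^*+[(1-\varepsilon/2)sR+2s]r+o(r).
$$

The weight of $e$ is at least $\Phi^*+(sR-5-2s)r-o(r)$. By the choice of $R$, the difference is at least $2r-o(r)\ge1/n$.

After the closed edges are deleted, each switch has edges of only one route. A detour in $H$ without closed edges would therefore follow an intact route for every clause. Intact routes share no switch, so their literals would be consistent, and the formula would be satisfiable.

Every detour thus contains a closed edge or an edge outside $H$. This gives $\gamma_{s'}(e)\ge1/n$. Finally $\underline w_s(e)=\Theta(nr^2)\ge4$, so $e$ is $(2-\varepsilon)$-firm. ∎

## 5 An example

The following sample separates Theorem 4 from the dominance test, even when dominance is evaluated exactly.

**Proposition 6.** *Let $s=2$. For infinitely many $n$, there is a sample of size $n$ on three binary variables with an edge that is $\Omega(\log n)$-firm but dominates no edge.*

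*Proof.* Let $h$ be a large integer, $K=h^2$ and $n=h^3$. For an integer $0\le j\le K/2$, take the counts in Table 2. Write $e=ab$, $f=av$ and $f'=bv$.

| $(x_a,x_b,x_v)$ | 111 | 110 | 100 | 010 | 000 |
|---|---|---|---|---|---|
| count | $K$ | $j$ | $K-j$ | $K-j$ | $n-3K+j$ |

*Table 2: The sample of Proposition 6. The other states do not occur.*

The edges $f$ and $f'$ have the same table, which does not depend on $j$. By (3), the following estimates hold uniformly in $j$, also after adding virtual mass at most $\log h$.

- The partial derivative at cell $(1,1)$ is $\log h+O(1)$ for each of the three edges.
- The partial derivative at the empty cell $(0,1)$ of $f$ and $f'$ is at most $-\log\frac{K+1}{1+\log h}+O(1)\le-\log h$.
- All other partial derivatives are $O(1)$.

Let $\Delta=\Phi(c_e)-\Phi(c_f)$ and $\lambda(x)=x\log x$. At $j=0$, (5) gives

$$
\begin{aligned}
\Delta&=2\lambda(K)-\lambda(2K)+\lambda(n-3K)-2\lambda(n-2K)+\lambda(n-K)+O(1)\\
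&=-2K\log2+O(h).
\end{aligned}
$$

Each step in $j$ increases $\Delta$ by $\log h+O(1)$. So we can choose $j\le K/2$ with

$$
\tfrac12\log h\le\Delta\le\tfrac32\log h+O(1).
$$

Mass 2 on state 101 raises the weight of $f$ by $2\log h-O(1)$ and changes that of $e$ by $O(1)$. Hence $e$ does not dominate $f$. By symmetry, it does not dominate $f'$.

On the other hand, the derivative of $w(f)+w(f')-2w(e)$ with respect to the mass of any state is bounded above by a constant. At 111 the logarithmic terms cancel. At 101 and 011 the empty cell offsets the gain. No other state has a positive logarithmic term. For $\mu$ of size $s'\le\log h$, it follows that

$$
2w_\mu(e)-w_\mu(f)-w_\mu(f')\ge\log h-O(s').
$$

Thus $\gamma_{s'}(e)\ge1$ for all $s'$ up to a constant multiple of $\log h$. Also $\underline w_2(e)\to\infty$, so $e$ is $\Omega(\log n)$-firm. ∎

## 6 Extensions

The dominance test remains useful because it is simple and applies to any alphabets. We now speed it up without changing its output. As in [ZH05], a comparison of two edges has unit cost.

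### 6.1 Dominance under the IDM

Write $e\succ f$ when the comparison procedure of [ZH05, Section 5] reports that $e$ dominates $f$. This relation has two properties.

- **(a)** There is a known weight function $w^*$ such that $e\succ f$ implies $w^*(e)>w^*(f)$. It is given by the symmetric prior.
- **(b)** There are known numbers $\mathrm{lo}(e)$ and $\mathrm{up}(e)$ such that, for edges with no common node, $e\succ f$ if and only if $\mathrm{lo}(e)>\mathrm{up}(f)$.

Adjacent edges are compared by a finer rule, so algorithms for interval weights do not apply directly.

**Theorem 7.** *For any relation with properties (a) and (b), the edges accepted by the dominance test can be found deterministically in time $O(m^2)$.*

The proof combines sparsification [EGIN97] with the method of voting over hashed subgraphs that Bodwin, Dinitz and Robelle [BDR21] use for fault-tolerant spanners.

*Proof.* Weight the edges by $\mathrm{up}$, breaking ties consistently. Call an edge of a graph $H$ *essential* if it lies in the maximum spanning forest of $H-Z$ for some set $Z$ of at most two nodes. This means that its endpoints are not joined by heavier edges in $H-Z$. An essential edge is therefore essential in every subgraph containing it. We first find a set $F$ of $O(m)$ edges that includes all the essential edges of $G$.

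*Pruning a sparse graph.* Let $H$ have $h$ nodes and $O(h)$ edges. Choose a prime $p$ with $\max(32,h^{1/3})\le p=O(h^{1/3})$. Give the nodes distinct polynomials $P_v$ of degree at most two over $\mathbb F_p$. For $x\in\mathbb F_p$ and $y\in\mathbb F_p\setminus\{0\}$, give $v$ the colour

$$
(yP_v(x)\bmod p)\bmod32 .
$$

For random $(x,y)$, two given nodes get the same colour with probability at most $1/8$. Indeed, their polynomials agree at $x$ with probability at most $2/p\le1/16$. Otherwise, $y$ times their difference is a uniform non-zero residue. Equal colours force it to be congruent to a non-zero multiple of 32 in $(-p,p)$, which has probability at most $1/16$.

For each colouring, group the edges by the unordered pair of colours of their endpoints, and select the maximum spanning forest of each group. Each node meets at most 32 groups, so at most $32h$ edges are selected. Keep the edges selected in at least half of the colourings. There are at most $64h$ of them.

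Let $uv$ be essential, with witness $Z$. With probability at least $1-4/8$, no node of $Z$ has the colour of $u$ or of $v$. The group of $uv$ is then a subgraph of $H-Z$, so $uv$ is selected. Thus all essential edges are kept. Pruning takes time $O(h^{5/3}\log h)$.

*Recursion.* Place the edges in the upper triangle of the adjacency matrix, padded to a side that is a power of two. Process a square block of side $h$ by processing its four quadrants and pruning the union of the results. This union has at most $2h$ nodes and $O(h)$ edges, and no essential edge of $G$ is lost. The time satisfies

$$
T(h)=4T(h/2)+O(h^{5/3}\log h).
$$

We therefore obtain $F$ in time $O(m^2)$.

*Testing the edges.* By (a), every accepted edge lies in every maximum spanning tree for $w^*$. Compute one such tree in time $O(m^2)$. Its edge $e=ab$ is accepted exactly when $a$ and $b$ are disconnected in the graph of the edges $f\ne e$ with $e\not\succ f$.

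By (b), the part of this graph that avoids $a$ and $b$ consists of the edges with $\mathrm{up}(f)\ge\mathrm{lo}(e)$. Restricting this part to $F$ preserves its components, because $F$ contains the maximum spanning forest of $G-\{a,b\}$. The fewer than $2m$ edges adjacent to $e$ are compared directly. Each of the $m-1$ tests thus takes time $O(m)$. ∎

### 6.2 General set-based weights

**Proposition 8.** *If dominance is accessible only through comparisons, the dominance test can be carried out in time $O(m^3)$. Every deterministic algorithm needs $\Omega(m^3)$ comparisons, even for independent interval weights.*

*Proof.* Insert the edges one at a time into a forest. Whenever a cycle appears, scan it for an edge that dominates no other edge of the cycle. One scan suffices, by transitivity. The test rejects this edge, so delete it. This costs $O(m)$ per insertion and leaves $m-1$ candidates. Each candidate is tested by a connectivity search in time $O(m^2)$.

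For the lower bound, give the edges of a Hamiltonian path the interval $[4,6]$, and all other edges the interval $[0,1]$. Every path edge is accepted. Take a path edge $e$ and a chord $f$ that spans it, and change their intervals to $[2,6]$ and $[0,3]$. Only the comparison of $e$ with $f$ changes, but $e$ is now rejected. All $\Theta(m^3)$ such pairs must therefore be compared. ∎

## 7 Conclusions

Under a single IDM the weights of different edges are coupled, and pairwise dominance can miss edges that withstand much stronger priors. For binary variables we have determined what efficient detection can achieve: a factor $2+\varepsilon$ in the prior strength is attainable, and a factor $2-\varepsilon$ is not unless P = NP. For arbitrary alphabets, the dominance test itself can be run in quadratic time.

The results have three limitations. Theorem 4 always returns strong edges, but it need not find those below the two thresholds in Definition 1. Its running time has a large exponent, so it is not yet a practical procedure. Finally, its proof relies on the sign pattern of $2\times2$ tables, and the best factor for larger alphabets remains open.

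## A Properties of the function $\phi$

The series $\psi'(x+1)=\sum_{k\ge1}(x+k)^{-2}$ [AS74] gives

$$
\phi''(x)=\sum_{k\ge1}\frac{2k}{(x+k)^3}
=\int_0^\infty e^{-xy}\Big(\frac{y}{2\sinh(y/2)}\Big)^2dy .
$$

Since $z\le\sinh z\le ze^z$ for $z\ge0$, the squared factor lies between $e^{-y}$ and 1. Hence $1/(x+1)\le\phi''(x)\le1/x$. Integration gives (3).

The function $\phi'(x)=\psi(x+1)+x\psi'(x+1)$ is increasing. It satisfies $\phi'(0)=\psi(1)>-1$ and $\phi'(N)\le\log(N+1)+1$. Its increments on $[0,N]$ therefore lie in $[0,L(N)]$. Each partial derivative of $\Phi$ is a difference of two such increments, which proves (4).

Let $\rho(x)=\phi(x)-x\log x$, with $\rho(0)=0$. It is concave, and it tends to $1/2$ because $\psi(x+1)=\log x+1/(2x)+O(x^{-2})$. So $\rho$ is non-decreasing, with values in $[0,1/2]$. By (1),

$$
\Phi-\Phi_0=\sum_{ij}\rho(c_{ij})-\sum_i\rho(c_{i+})-\sum_j\rho(c_{+j})+\rho(N).
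$$

For a $2\times2$ table this is at least $-2$. Pairing the cells $A,B,D,C$ with the margins $A+B$, $B+D$, $C+D$, $A+C$ shows that it is at most $\rho(N)\le1/2$. This proves (5).
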